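# Recovery of generic RNA ensembles and their base pairs in a model of randomly primed polymerase drop-off

Claude

*Autonomous unpublished manuscript*

**In SHAPE-Seq and related assays, reverse transcriptase stops at the first adduct, so a read reports at most one modified nucleotide. We show that, in an idealized model of random priming, such reads can both separate coexisting conformations and identify pairing partners. The model has K conformations, with K known. Within each, the two nucleotides of a base pair are modified in positive correlation, and everything else is independent. For arbitrary structures, pseudoknots included, with randomly perturbed parameters, the reads determine the abundances and each conformation's reactivities and base pairs outside O(K⁵) terminal nucleotides. The number of reads is polynomial in K, the RNA length, and the inverses of the perturbation size, the error and the weakest signal. Maximum likelihood achieves this, as does an algorithm that is polynomial for fixed K. For nested structures with O(K²) unpaired, perturbed nucleotides at their ends, a spectral algorithm recovers the whole ensemble in time polynomial in K as well. With a single primer, recovering perturbed reactivities to inverse-polynomial accuracy can require exponentially many reads in K, even with adaptively chosen doses.**

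chemical mapping | RNA structural ensembles | identifiability | mixture models | smoothed analysis

Chemical probing is meant to reveal how an RNA folds. Aviran et al. (1) gave a likelihood model for the SHAPE-Seq assay, in which each read ends at the first adduct met by the polymerase, and used it to estimate one reactivity per nucleotide. Later work found the estimate in closed form (2) and extended the model to randomly primed transcriptomes (3). A reactivity profile, however, averages over the conformations in the sample. It also says only whether a nucleotide tends to be paired, and not to which partner.

Existing methods address these gaps with additional information. Ensembles are fitted using candidate structures from an energy model (4) or libraries of mutants (5). Mutational profiling records several adducts per molecule, which allows reads to be clustered into conformations (6–8). It also exposes base pairs through the correlated modification of partners (9, 10), and the two analyses have been combined (11). MOHCA-seq uses the two ends of a fragment to detect proximities, with a tethered radical source (12). On the theoretical side, identifiability and learning guarantees exist for mixtures of product distributions (13, 14) and of graphical models (15). They use joint observations of freely chosen coordinates, which drop-off does not provide. We know of no earlier guarantee for recovering an unknown ensemble, or its base pairs, from first-adduct reads.

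Aviran et al. end by proposing two extensions: random priming, and adduct formation that reflects more than one position. We show that together they close both gaps, without an energy model or candidate structures. Our model assumes that priming is independent of the molecule's state, that all fragments are recorded, and that distinct base pairs fluctuate independently.

The main result, Theorem 2, covers arbitrary structures with randomly perturbed parameters and recovers everything except O(K⁵) sites at each end. Theorems 1 and 3 lose no sites and apply to short molecules, but they need nested structures and unpaired flanks whose reactivities vary between conformations. Theorem 4 shows that varying the dose at a single primer is exponentially less efficient than varying the primer. These results concern the information in the data, and their constants are not practical sequencing depths.

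## Modeling Random Priming

Number the sites 1 to $n$ from the 3′ end. *Cut* $i$, for $0\le i\le n$, lies between sites $i$ and $i+1$, and $(i,j]$ denotes sites $i+1,\dots,j$. In each molecule some sites are *blocked*, by an adduct or by natural drop-off. A read primed at cut $i$ reports the first blocked site after $i$, or reports that there is none. Define

$$S(i,j)=\mathrm{Prob}\big(\text{no site of }(i,j]\text{ is blocked}\big),\qquad i\le j. \tag{1}$$

The read stops at $k$ with probability $S(i,k-1)-S(i,k)$, so the triangular array $S$ describes the experiment completely. We assume that reads come from independent molecules and that all are recorded. Priming efficiency may vary between cuts, but it may not depend on the molecule's conformation or blocked sites.

The assay of ref. 1 observes only the row $S(0,\cdot)$. Every such row is produced by a single conformation with independent sites, in which site $k$ is passed with probability $S(0,k)/S(0,k-1)$. Evidence of heterogeneity or of pairing must therefore come from comparing rows.

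A *window* is a set of consecutive cuts $\{i,\dots,j\}$. Its sites are $(i,j]$ and its *length* is $j-i$. We write $W\le W'$ if $\max W\le\min W'$, and $S[W,W']$ for the corresponding block of $S$.

## Modeling Conformations and Base Pairs

An *ensemble* has $K$ conformations with positive abundances $\pi_a$ that sum to 1. Conformation $a$ has a set $M_a$ of disjoint pairs of sites. The ensemble is *nested* if no conformation contains two crossing pairs.

In conformation $a$, site $k$ is unblocked with *pass probability* $q_{a,k}\in(0,1]$. Both sites of a pair $e=\{k,l\}\in M_a$ are unblocked with probability $\rho_{a,e}q_{a,k}q_{a,l}$. The *coupling* $\rho_{a,e}$ satisfies $1<\rho_{a,e}\le1/\max(q_{a,k},q_{a,l})$. Distinct pairs and unpaired sites are independent given the conformation. Hence

$$S=\sum_{a=1}^K\pi_aS_a,\qquad S_a(i,j)=\prod_{k\in(i,j]}q_{a,k}\prod_{e\in M_a,\ e\subseteq(i,j]}\rho_{a,e}. \tag{2}$$

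A coupling above 1 arises if a pair is open in some of the molecules and both partners are then more reactive. Such correlations are the signal sought in refs. 9 and 10. When there are no pairs, Eq. **2** is the usual mixture of independent-site profiles (7). If natural drop-off $\gamma_k$ is common to all conformations, the (−) channel measures it, and the adduct probability is $1-q_{a,k}/(1-\gamma_k)$.

A single conformation is easy to read. Given positive functions $x,y$ on cuts, put

$$\alpha(k)=\frac{x(k-1)}{x(k)},\qquad \beta(k)=\frac{y(k)}{y(k-1)},\qquad q(k)=\min\{\alpha(k),\beta(k)\},\qquad \tau(k)=\log\frac{\alpha(k)}{\beta(k)}. \tag{3}$$

We call $(q,\tau)$ the *profile* of $(x,y)$. Fix cuts $u<v$. The profile of conformation $a$ is that of $x(j)=S_a(j,v)$ and $y(j)=S_a(u,j)$. By Eq. **2**, at each $k\in(u,v]$ it has $q(k)=q_{a,k}$ and

$$\tau(k)=\begin{cases}+\log\rho_{a,e}&\text{if }k\text{ is the lower site of a pair }e\subseteq(u,v],\\-\log\rho_{a,e}&\text{if }k\text{ is the upper site of a pair }e\subseteq(u,v],\\0&\text{otherwise.}\end{cases} \tag{4}$$

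The signs of $\tau$ form the dot-bracket string, and its magnitudes label the partners. The problem is to extract these $K$ profiles when only the sum $S$ is observed.

## Ensemble Reconstruction

We first treat a case that reduces to linear algebra. Let $L\le J\le R$ be windows with $\max L=\min J=u$ and $\min R=v$, where $L$ and $R$ have at least $K$ cuts. The ensemble is *flanked* if all its pairs lie inside $(\max J,v]$.

**Algorithm 1:**

1. Let the columns of $Q_1$ and $Q_2$ be the $K$ leading left and right singular vectors of $S[L,R]$. Set $H=Q_1^{\top}S[L,R]Q_2$, and report failure if $H$ is singular. Otherwise set $\mathbf y_j=Q_1^\top S[L,j]$ for $j\ge u$, and $\mathbf x_j=S[j,R]Q_2H^{-1}$ for $j\le v$.
2. Compute the space $\mathcal A$ of $K\times K$ matrices $F$ with $\mathbf x_jF\mathbf y_j=\mathbf x_{j-1}F\mathbf y_{j-1}$ at every site $j$ of $J$. Report failure if $\dim\mathcal A\ne K$.
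3. Find the spectral projectors $\Pi_1,\dots,\Pi_K$ of a standard Gaussian element of $\mathcal A$. Set $\pi_a=\mathbf x_u\Pi_a\mathbf y_u$.
4. Apply Eq. **3** to $x(j)=\|\mathbf x_j\Pi_a\|$ and $y(j)=\|\Pi_a\mathbf y_j\|$, and match the brackets given by Eq. **4**. Outside $(u,v]$, take $q_{a,k}$ to be whichever of $\alpha(k),\beta(k)$ is defined.

**Theorem 1.** *Let the ensemble be nested and flanked. Unless Algorithm 1 reports failure, it almost surely returns the ensemble, which is then, up to relabeling, the only nested, flanked ensemble with at most $K$ conformations and array $S$. If $J$ has length at least $K^2-K$, failure occurs only when the pass probabilities in $L$, $J$ and $R$ lie in a proper algebraic subset. The other parameters are unrestricted.*

**Proof:** No pair spans cut $u$ or cut $v$, so each $S_a$ factors at these cuts. Let $A=Q_1^\top(S_a(i,u))_{i\in L,a}$ and $D=(S_a(v,i))_{a,i\in R}\,Q_2$. Then $H=A\,\mathrm{diag}(\pi_aS_a(u,v))\,D$. If $H$ is invertible, so are $A$ and $D$, and

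$$\mathbf y_j=A\,\big(\pi_aS_a(u,j)\big)_a,\qquad \mathbf x_j=\left(\frac{S_a(j,v)}{S_a(u,v)}\right)_a^{\!\top}A^{-1}. \tag{5}$$

No pair spans a cut $j\in J$ either. For such $j$ and $F=AGA^{-1}$,

$$\mathbf x_jF\mathbf y_j=\sum_{a,b}G_{ab}\,\pi_b\,\frac{S_b(u,j)}{S_a(u,j)}. \tag{6}$$

Every diagonal $G$ makes this constant. If $\dim\mathcal A=K$, there are no other solutions. A Gaussian element then has distinct eigenvalues almost surely, and its projectors are $\Pi_a=Ae_ae_a^\top A^{-1}$. By Eq. **5**, steps 3 and 4 return the abundances and profiles.

A competing ensemble gives the same kind of factorization of $H$, so it has exactly $K$ conformations. The same computation returns it too, which proves uniqueness.

For the last claim, the vectors $(S_a(i,u))_a$ with $i\in L\setminus\{u\}$ are free coordinates for the pass probabilities in $L$. Together with the all-ones vector at $i=u$, they generically span $\mathbb R^K$. The same holds for $R$, so $H$ is generically invertible. Likewise, the points $z(j)=(S_a(u,j))_a$ for $j\in J$ are free except that $z(u)$ is all ones. The $K^2-K+1$ functions $1$ and $z_b/z_a$ ($a\ne b$) are linearly independent, so their evaluation matrix at these points generically has full rank. Eq. **6** is then constant only for diagonal $G$. ∎

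In particular, a mixture of independent-site profiles is identifiable as soon as one stretch of $K^2+K-2$ sites is generic. Step 3 uses the familiar device of diagonalizing a random member of a commuting family (16). The new ingredient is Eq. **6**, which produces that family from contiguous intervals alone.

We now remove the flanks and the nesting. Every site may be paired, pairs may cross, and the $K$ structures may be unrelated. We measure all quantities by one parameter $P\ge\max(n,2)$. An ensemble is *$P$-admissible* if

$$\pi_a\ge1/P,\qquad\prod_{k=1}^nq_{a,k}\ge1/P,\qquad\rho_{a,e}\ge1+1/P. \tag{7}$$

The middle condition says that full-length reads are not too rare, as under single-hit kinetics. It implies $1/P\le S_a(i,j)\le1$, $q_{a,k}\ge1/P$ and $\prod_e\rho_{a,e}\le P$.

Following smoothed analysis (17, 18), call a random ensemble *$P$-smoothed* if:

- its abundances and structures are fixed arbitrarily;
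- all $q_{a,k}$ and $\rho_{a,e}$ are independent, with densities at most $P$;
- it is almost surely $P$-admissible.

Two ensembles *agree* on a set of sites if they have equally many conformations and, after relabeling, exactly the same pairs within that set. We also require the abundances, and the pass probabilities and couplings within the set, to differ by at most $1/P$. Since $P$ can always be enlarged, it also controls accuracy and failure probability.

Set

$$r=2K,\quad d=9K+4,\quad T=4d,\quad m=(8K^2+1)(r+2T),\quad s=2Km+1,\quad B=2rs.$$

Thus $B=O(K^5)$. The *core* is $(B,n-B]$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\ge3B$, and let $E$ be a $P$-smoothed ensemble of $K$ conformations. With probability at least $1-1/P$, both statements below hold.*

*(i) Given $K$, $P$ and any array $\hat S$ within $P^{-C}$ of $S$, Algorithm 2 below runs in time $P^{O(K)}$, and its output agrees with $E$ on the core.*

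*(ii) Every $P$-admissible ensemble with at most $K$ conformations whose array is within $P^{-C}$ of $S$ agrees with $E$ on the core.*

Distances between arrays, and between profiles, are in the maximum norm. The competitor in (ii) need not be generic.

We write $X\lesssim Y$ if $X\le P^cY$ for an absolute constant $c$. The algorithm uses a bound $\Lambda\lesssim1$ and tolerances $\varepsilon\gg\delta\gg\eta=P^{-C}$. The tolerances are fixed negative powers of $P$, chosen sufficiently small in this order. The constants in $\lesssim$ do not depend on these choices.

A *triple* consists of windows $L\le I\le R$ of lengths $r,m,r$. Put $u=\max L$ and $v=\min R$. The triple is *clean* for an ensemble if no conformation pairs a site of $I$ with a site of $L$ or $R$. A *filter* is a vector $\phi=(\lambda,\mu)\in[-\Lambda,\Lambda]^{2r+2}$, with *traces*

$$y_\phi(j)=\sum_{i\in L}\lambda_i\hat S(i,j),\qquad x_\phi(j)=\sum_{i\in R}\mu_i\hat S(j,i),\qquad u\le j\le v. \tag{8}$$

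It is *regular* at site $k$ if both traces are at least $1/(2P)$ at cuts $k-1$ and $k$. Its profile $(q_\phi(k),\tau_\phi(k))$ is then defined by Eq. **3**.

A filter $\phi$ *passes* if it is regular throughout $I$ and there is one further filter $\psi$ such that at least $2T$ sites $l$ of $I$ satisfy

$$|\tau_\phi(l)|\le\delta\qquad\text{or}\qquad|\tau_\phi(l)+\tau_\psi(k)|\le\delta\ \text{ for some }k\ne l\text{ at which }\psi\text{ is regular}. \tag{9}$$

In words, many sites must look unpaired or have an apparent partner. Let $L_t=\{(t-1)r,\dots,tr\}$ and $R_t=\{n-tr,\dots,n-(t-1)r\}$.

**Algorithm 2:**

1. *Separate.* For each window $I$ of length $m$ in the core and each $t\le s$, list the profiles on $I$ of all filters that pass for $(L_t,I,R_t)$. Take $\phi$ and $\psi$ from the grid $\eta\mathbb Z^{2r+2}$.
2. *Vote on reactivities.* For each $I$, call a listed vector $q$ *supported* if more than half of the $s$ lists contain a vector $q$ within $2\varepsilon$ of it. Select a maximal family of supported vectors $\hat q$ that are more than $6\varepsilon$ apart.
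3. *Vote on couplings.* For each selected $\hat q$ and site $k$, choose a listed value $\hat\tau(k)$ such that more than half of the lists contain a profile with $\|q-\hat q\|_\infty\le4\varepsilon$ and $|\tau(k)-\hat\tau(k)|\le2\varepsilon$. If there is none, set $\hat\tau(k)=0$.
4. *Link.* Give selections in overlapping windows the same label if their vectors $\hat q$ are within $6\varepsilon$ on the overlap. At each site, keep the estimates from one window.
5. *Pair.* Within each label, pair $k<l$ if $\hat\tau(k)>3\varepsilon$ and $|\hat\tau(k)+\hat\tau(l)|\le6\varepsilon$. Assign this pair the coupling $e^{\hat\tau(k)}$.
6. *Weigh.* Fit the abundances to $\hat S(B,j)$, $B\le j\le B+r$, by least squares in Eq. **2**.

The analysis rests on three lemmas about the ensemble $E$ of Theorem 2. They are proved in *SI Text*.

**Lemma 1.** *There is $\kappa\gtrsim1$ such that the following hold with probability at least $1-1/(3P)$.*

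*(a) For every window $W$ of length $r$, the matrices $(S_a(j,i))_{i\in W,a}$ with $j\le\min W$, and $(S_a(i,j))_{i\in W,a}$ with $j\ge\max W$, have $K$th singular value at least $\kappa$.*

*(b) At each site, the $K$ pass probabilities are at least $\kappa$ apart. In each conformation, the numbers $\log\rho_{a,e}$ are at least $\kappa$ from each other and from 0.*

**Lemma 2 (every conformation passes).** *Assume the conclusions of Lemma 1. Let $E'$ be $P$-admissible with at most $K$ conformations, and let its array $S'$ and the array $\hat S$ be within $\eta$ of $S$. Suppose a triple is clean for both $E$ and $E'$. Then $E'$ has $K$ conformations, and their profiles on $I$ are at mutual distances $\gtrsim1$. Each is within $\varepsilon$ of the profile of a filter that passes with $\phi,\psi$ on the grid.*

**Lemma 3 (nothing else passes).** *With probability at least $1-1/(3P)$, the following holds for every $\hat S$ within $\eta$ of $S$ and every triple clean for $E$. The profile on $I$ of any passing filter is within $\varepsilon$ of that of a conformation of $E$.*

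**Proof of Theorem 2:** Assume the conclusions of Lemmas 1 and 3, and take $\varepsilon<\kappa/100$.

*(i)* The sites of $I$ have at most $Km$ partners in $E$, and each partner spoils at most one value of $t$. So more than half of the $s$ lists come from clean triples. By Lemmas 2 and 3 with $E'=E$, each clean list approximates all $K$ true profiles to within $\varepsilon$ and contains nothing else.

Any majority includes a clean list. Every supported vector is therefore within $3\varepsilon$ of some $q_a$, and every vector in a clean list is supported. By Lemma 1(b), step 2 selects exactly one vector per conformation, and step 4 labels the selections correctly.

For the same reason, any value chosen in step 3 is within $3\varepsilon$ of the value in Eq. **4** for the correct conformation and some $t$. If $k$ is paired within the core, that value is the same for all $t$, so a choice exists. Step 5 therefore finds every pair within the core. Conversely, suppose it pairs $k$ with $l$. Then $k$ is the lower site of a true pair $e$, and one of the values of Eq. **4** at $l$ is within $12\varepsilon$ of $-\log\rho_{a,e}$. By Lemma 1(b), $l$ is the upper site of $e$.

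Pass probabilities and couplings thus have errors $\lesssim\varepsilon$, and so do the resulting estimates of $S_a(B,j)$. By Lemma 1(a), the abundances also have errors $\lesssim\varepsilon$. All these errors are at most $1/P$ for small $\varepsilon$. The grid has $P^{O(K)}$ points, which gives the running time.

*(ii)* Let $E'$ be the competitor, take $\hat S=S$, and call $(B/2,n-B/2]$ the *enlarged core*. The sites of a window $I$ of length $m$ have at most $2Km<s$ partners in $E$ and $E'$ together. If $I$ lies in the enlarged core, some $t\le s$ therefore gives a triple clean for both.

For any triple clean for both, Lemmas 2 and 3 put each profile of $E'$ within $2\varepsilon$ of a profile of $E$. This correspondence is a bijection, because the profiles of $E'$ are $\gtrsim1$ apart. By Lemma 1(b), it is the same for any two such triples whose middle windows share a site. After one relabeling, $|q'_{a,k}-q_{a,k}|\le2\varepsilon$ throughout the enlarged core.

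Let $\{k<l\}\in M'_a$ lie in the enlarged core. Its log coupling is at least $1/(2P)$. By Eq. **4**, $k$ is then the lower site of a pair of $M_a$ and $l$ is the upper site of a pair of $M_a$. Both pairs have log couplings within $2\varepsilon$ of that of $\{k,l\}$, so they coincide by Lemma 1(b). Hence $\{k,l\}\in M_a$, with nearly the same coupling.

Conversely, let $\{k<l\}\in M_a$ lie in the core. Choose $I$ in the core containing $k$, and choose $t$ with $s<t\le2s$ for which the triple is clean for both ensembles. Its interval $(u,v]$ contains the core and lies in the enlarged core. By Eq. **4**, $k$ is the lower site of a pair of $M'_a$ inside $(u,v]$. By the preceding paragraph, that pair belongs to $M_a$, so it is $\{k,l\}$.

It follows that $|S'_a(B,j)-S_a(B,j)|\lesssim\varepsilon$ for $B\le j\le B+r$. Lemma 1(a) now gives $|\pi'_a-\pi_a|\lesssim\varepsilon$. ∎

## Results

Theorem 2 gives a finite-sample guarantee for maximum likelihood (ML), as well as exact identifiability.

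**Corollary 1.** *In the setting of Theorem 2, suppose each cut $i<n$ primes at least $N=2P^{2C+3}$ reads. With probability at least $1-2/P$, Algorithm 2 applied to the empirical array agrees with $E$ on the core. So does every ML estimate among $P$-admissible ensembles with at most $K$ conformations.*

**Proof:** Let $p_i$, $\hat p_i$ and $p_i'$ be the true, empirical and ML distributions of the $N_i$ reads from cut $i$. Relative entropy is bounded by the $\chi^2$ divergence, so $\mathbb E[N_i\,\mathrm{KL}(\hat p_i\|p_i)]\le n$. By the definition of ML and Markov's inequality, with probability at least $1-1/P$,

$$\sum_iN_i\,\mathrm{KL}(\hat p_i\|p'_i)\le\sum_iN_i\,\mathrm{KL}(\hat p_i\|p_i)\le P^3.$$

By Pinsker's inequality, both $\hat S$ and $S'$ are within $\sqrt{2P^3/N}=P^{-C}$ of $S$. ∎

**Corollary 2.** *Fix $n\ge3B$, any $K$ structures and any positive abundances. For Lebesgue-almost all pass probabilities and couplings, $S$ determines the abundances, and all pairs and parameters in the core, among all ensembles with at most $K$ conformations.*

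**Proof:** Cover the interior of the parameter set by countably many compact boxes. The uniform law on a box is $P$-smoothed for all large $P$. By the Borel–Cantelli lemma, Theorem 2(ii) almost surely holds for all large $P$ of the form $2^j$. Any competitor is $P$-admissible for all large $P$. ∎

When flanks are available, the running time is polynomial in $K$ as well, and the conformations may share any parameters between the flanks.

**Theorem 3.** *Let $n\ge4K^2+4K$. Consider a nested ensemble whose first $4K^2+2K$ and last $2K$ sites are unpaired. Let the pass probabilities at those sites be independent with densities at most $P$, let all other parameters be fixed, and suppose the ensemble is almost surely $P$-admissible. For a sufficiently large absolute constant $C$, a version of Algorithm 1, given $K$, $P$ and an array within $P^{-C}$ of $S$, runs in time $P^{O(1)}$. With probability at least $1-1/P$, its output agrees with the ensemble on all $n$ sites.*

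As in Corollary 1, $P^{O(1)}$ reads supply such an array. The proof is in *SI Text*.

One might instead keep the single primer of ref. 1 and vary the Poisson rate $c$, since a mixture responds to dose differently from a single conformation. The next theorem, also proved in *SI Text*, shows the cost of this design.

**Theorem 4.** *Let $K\ge2$ conformations have equal abundances and no pairs. At dose $c$, let $q_{a,k}=e^{-c\theta_{a,k}}$, where the $\theta_{a,k}$ are independent and uniform on $[1/n,2/n]$. Suppose all reads start at cut 0, with doses chosen adaptively. There is an absolute constant $c_0>0$ such that, for any site $k<n$, estimating $(\theta_{a,k})_a$ up to relabeling, to within $c_0/(nK^5)$ and with probability $3/4$, requires at least $2^K/5$ reads.*

For $n\ge4K^2+4K$ and $c=1$, this same random ensemble satisfies Theorem 3, and $P=O(nK^5)$ gives the stated accuracy. For $n$ polynomial in $K$, one dose with random priming therefore needs polynomially many reads, whereas one primer with any number of doses needs exponentially many.

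## Interpretation

For a single conformation, $-\log[S_a(u,j)S_a(j,v)]$ is a constant plus the sum of $\log\rho_{a,e}$ over the pairs in $(u,v]$ that span cut $j$. It is thus a weighted mountain plot of the structure (19). It is flat at unpaired sites, and each ascent is matched by an equal descent. A blend of conformations loses this property because the product of its traces contains cross terms $q_{a,l}/q_{b,l}$. Filters have only $O(K)$ adjustable coefficients, so they cannot conceal these terms at more than $O(K)$ sites.

This test replaces the three conditionally independent views used by tensor methods (13, 14, 16). The closest general result, by Anandkumar et al. (15), covers a wider class of graphs. However, it needs complete samples and a variable isolated in every component, and its sample size is exponential in the separator size of the union graph, which can be $K$ for $K$ matchings. Theorem 2 uses censored samples, needs no isolated site, and has sample size polynomial in $K$.

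Three examples show why hypotheses of our kind are needed.

*Some genericity is necessary.* Take three disjoint blocks of two adjacent sites. Let one bit per block choose between pass probabilities $(q,q')$ and $(q',q)$. An interval splits at most two blocks, so $S_a(i,j)$ depends on at most two bits. The uniform mixtures of the four even-parity conformations and of the four odd-parity conformations then have the same array.

*The number of conformations must be bounded.* A pair that is sometimes open can also be described as two conformations with independent sites. The base pairs we recover belong to the description with the fewest conformations.

*Priming must be dense.* If site $k+1$ is unpaired and $l>k+1$, moving a coupling from $\{k,l\}$ to $\{k+1,l\}$ changes only row $k$ of $S$. Without reads from cut $k$, the two structures cannot be distinguished.

## Discussion

Truncation at the first adduct seems to discard the information that connects different nucleotides of a molecule. A read, however, also certifies that an entire interval was unblocked. In our model, with generic parameters, these intervals determine the conformations and their base pairs away from the ends.

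Several limitations separate this conclusion from a protocol. The exponent $C$ is large and has not been optimized, and we have not tested the algorithms on data. The margin $B$ is about $1.9\times10^5$ already for $K=2$, so Theorem 2 is an asymptotic statement. It also perturbs every site independently in each conformation, which excludes exactly shared domains. Theorems 1 and 3 apply at ordinary lengths and allow shared domains, but their flanks must differ in reactivity between conformations, which an inert cassette would not do. Finally, real helices open cooperatively and real libraries are size-selected.

Two mathematical questions remain. One is whether arbitrary structures can be recovered in time polynomial in $K$. The other is whether the mountain-plot test can be extended from independent pairs to cooperative helices.

## SI Text

The proofs of Lemmas 1 and 3 use the standard combination of a net with small-ball estimates, as in random matrix theory (20). We write $\sigma_K$ for the $K$th singular value. Note that $K\le n\le P$ in Theorems 2 and 3.

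**Proof of Lemma 1.** Fix $W$, a cut $j\le\min W$ and a unit vector $g\in\mathbb R^K$. Condition on the couplings and reveal the pass probabilities in increasing order of site. At each of the $2K$ sites $i$ of $W$, the sum $Z_i=\sum_ag_aS_a(j,i)$ is a linear form in the new variables $q_{a,i}$. One of its coefficients has modulus at least $1/(P\sqrt K)$. The event $|Z_i|\le2\sqrt K\kappa$ therefore has conditional probability at most $4P^3\kappa$.

If $\sigma_K<\kappa$, all $2K$ of these events occur for some $g$ in a fixed $\kappa$-net of the unit sphere, of size at most $(3/\kappa)^K$. This has probability at most $(48P^6\kappa)^K$. The case $j\ge\max W$ is the mirror image. There are at most $2(n+1)^2$ cases, so (a) follows for a sufficiently small fixed power $\kappa$ of $1/P$. This argument uses only the randomness inside $W$.

Part (b) is a union bound. The pass probabilities have densities at most $P$. The log couplings have densities at most $P^2$ and are at least $1/(2P)$. ∎

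**Proof of Lemma 2.** Call a site of $(u,v]$ *exposed* if it is paired with a site of $L$ or $R$ in $E$ or in $E'$. There are at most $2K\cdot2r=8K^2$ exposed sites.

Let $J$ be a window between $u$ and $v$, of length at least $r$ and with no exposed site. Put $j_0=\min J$. No pair joins $L$ to $J$, so Eq. **2** gives

$$S_a(i,j)=\frac{S_a(i,j_0)}{S_a(u,j_0)}\,S_a(u,j),\qquad i\in L,\ j\in J. \tag{10}$$

Thus $S[L,J]=XY$, where $X_{ia}=\pi_aS_a(i,j_0)/S_a(u,j_0)$ and $Y_{aj}=S_a(u,j)$. Lemma 1(a) gives $\sigma_K(XY)\ge\kappa^2/P$.

In the same way, $S'[L,J]=X'Y'$, with all entries of both factors in $[0,1]$. Since $\|X'Y'-XY\|\le(n+1)\eta$, we have $\sigma_K(X'Y')\gtrsim1$. Hence $E'$ has $K$ conformations, and $\sigma_K(X')\gtrsim1$ and $\sigma_K(Y')\gtrsim1$.

Row $b$ of the pseudoinverse of $X'$ is a vector $\lambda$ of norm $\lesssim1$ with $\sum_i\lambda_iS'(i,j)=S'_b(u,j)$ on $J$. The mirror argument gives $\mu$ with $\sum_i\mu_iS'(j,i)=S'_b(j,v)$ on $J$. Choose $\Lambda$ to exceed these norm bounds by at least 1.

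Rounding $(\lambda,\mu)$ to the grid and replacing $S'$ by $\hat S$ changes the traces by $\lesssim\eta$. We obtain a grid filter $\phi_{b,J}$ that is regular on $J$ and whose profile there is within $\lesssim\eta$ of that of conformation $b$ of $E'$.

The window $I$ has no exposed site. We claim that $\phi_{b,I}$ passes. The unexposed sites form at most $8K^2+1$ maximal runs. Call a run *long* if it has at least $r$ sites. Fewer than $(8K^2+1)r$ sites of $(u,v]$ lie outside long runs.

So at least $(8K^2+1)\cdot2T$ sites of $I$ have, in conformation $b$, either no partner in $(u,v]$ or a partner in a long run. For some long run $J$, at least $2T$ of them have no partner in $(u,v]$ or a partner in $J$. With $\psi=\phi_{b,J}$, Eq. **4** shows that these sites satisfy Eq. **9**, because $\eta\ll\delta$.

Finally, suppose two profiles of $E'$ are within $\zeta$ on $I$. Their ratios $\beta=qe^{\max(0,-\tau)}$ are at most 1 and differ by $\lesssim\zeta$. For $J=I$, the two corresponding rows of $Y'$, each divided by its first entry, then differ by $\lesssim\zeta$. Since $\sigma_K(Y')\gtrsim1$, we get $\zeta\gtrsim1$. ∎

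**Lemma 4.** *Let $\xi_1,\dots,\xi_K\in(0,1]$ be independent with densities at most $P$. Let $(c_{ab})$ be a real matrix with an off-diagonal entry of modulus at least $\gamma>0$. For all real $t$ and all $\zeta>0$,*

$$\mathrm{Prob}\Big(\Big|\sum_{a,b}c_{ab}\,\xi_a/\xi_b-t\Big|\le\zeta\Big)\le6P(\zeta/\gamma)^{1/3}.$$

**Proof:** Say $|c_{12}|\ge\gamma$. Multiplying the expression by $\xi_1\le1$ gives a quadratic in $\xi_1$ with leading coefficient $Z=\sum_{b\ne1}c_{1b}/\xi_b$. The density of $1/\xi_2$ is at most $P$, so $\mathrm{Prob}(|Z|\le z)\le2Pz/\gamma$.

If $|Z|>z$, the event forces $\xi_1$ to lie within $\sqrt{\zeta/z}$ of one of the two complex roots. Given the other variables, this has probability at most $4P\sqrt{\zeta/z}$. Take $z=\zeta^{1/3}\gamma^{2/3}$. ∎

**Proof of Lemma 3.** Fix a clean triple. Up to errors $\lesssim\eta$, the traces of $\phi=(\lambda,\mu)$ are $\sum_ay_a$ and $\sum_ax_a$, where

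$$y_a(j)=\pi_a\sum_{i\in L}\lambda_iS_a(i,j),\qquad x_a(j)=\pi_a\sum_{i\in R}\mu_iS_a(j,i).$$

Call a site $l$ *mixed* if $|y_a(l)x_b(l)|\ge\varepsilon^2$ for some $a\ne b$.

*Step 1: one unmixed site suffices.* By Eq. **10** and its mirror image, there are constants $p_a,p'_a$ with $y_a(j)=p_aS_a(u,j)$ and $x_a(j)=p'_aS_a(j,v)$ on $I$. Suppose $\phi$ passes and some site of $I$ is unmixed. Then $|p_ap'_b|\le P^2\varepsilon^2$ for all $a\ne b$.

Regularity of $y_\phi$ gives an index $a$ with $|p_a|\gtrsim1$, so $|p'_b|\lesssim\varepsilon^2$ for $b\ne a$. Regularity of $x_\phi$ then gives $|p'_a|\gtrsim1$, so $|p_b|\lesssim\varepsilon^2$ for $b\ne a$. On $I$, the traces are therefore multiples of $S_a(u,\cdot)$ and $S_a(\cdot,v)$, with relative errors $\lesssim\varepsilon^2$. For small $\varepsilon$, the profile is within $\varepsilon$ of that of conformation $a$.

It remains to bound the probability that some passing filter has every site of $I$ mixed. In that event, either $T$ sites satisfy Eq. **9** using its first alternative or a site $k<l$, or else $T$ sites satisfy it using $k>l$. The two cases are exchanged by reversing the molecule, apart from the harmless inclusion of the first alternative. We treat the first.

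*Step 2: removing the dependence on later sites.* Condition on the couplings and on the pass probabilities outside $(u,v]$. Put $V_a(j)=\prod_{u<k\le j}q_{a,k}$ and $z_a=V_a(v)$. By Eq. **2**,

$$y_a(j)=g_a(j)V_a(j),\qquad x_a(j)=z_af_a(j)/V_a(j), \tag{11}$$

where $g_a(j)$ and $f_a(j)$ are fixed linear forms in $\lambda$ and $\mu$ respectively, with coefficients at most $P$. The same formula holds for $\psi$.

Now regard $z\in[1/P,1]^K$ as a free parameter, and use Eq. **11** to define *formal traces*. For fixed $(\phi,\psi,z)$, the formal traces at cut $j$ depend only on the pass probabilities at sites up to $j$. The parameter $(\phi,\psi,z)$ has dimension $4(r+1)+K=d$. Its range has a $\delta$-net of size $(P^{O(1)}/\delta)^d$.

Move the actual parameter to a nearest net point. The formal traces there differ from the traces in Eq. **8** by $\lesssim\delta$. At the cuts involved in Eq. **9**, they are therefore at least $1/(3P)$, and they are $\lesssim1$.

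Let $h$ be the product of the two formal traces of $\phi$, so that formally $\tau_\phi(l)=\log[h(l-1)/h(l)]$. At each of the $T$ sites, Eq. **9** implies

$$|h(l)-e^{\omega}h(l-1)|\lesssim\delta, \tag{12}$$

where $\omega$ is 0 or the formal value of $\tau_\psi(k)$ at a site $k<l$. (Set $\omega=0$ on outcomes where that value is undefined.) Moreover,

$$h(l)=\sum_{a,b}c_{ab}\frac{q_{a,l}}{q_{b,l}},\qquad c_{ab}=g_a(l)\,z_bf_b(l)\,\frac{V_a(l-1)}{V_b(l-1)}.$$

Since $l$ is mixed and $\delta\ll\varepsilon^2$, some off-diagonal $c_{ab}$ has modulus at least $\varepsilon^2/(2P)$.

*Step 3: the union bound.* Fix the net point, the $T$ sites $l$, and the choice of $k$ or of $\omega=0$ for each. Reveal the sites in increasing order. Both $(c_{ab})$ and $e^\omega h(l-1)$ are known before site $l$ is revealed. By Lemma 4, the conditional probability that $(c_{ab})$ has such an entry and Eq. **12** holds is $\lesssim(\delta/\varepsilon^2)^{1/3}$.

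There are at most $(n+1)^{2T}$ choices of sites. Since $T=4d$, the total probability is at most

$$\left(\frac{P^{O(1)}}{\delta}\right)^{d}(n+1)^{2T}\left(P^{O(1)}\,\delta^{1/3}\varepsilon^{-2/3}\right)^{T}\le\left(P^{O(1)}\,\delta^{1/12}\varepsilon^{-2/3}\right)^{T}.$$

Choose $\delta$ so that the last base is at most $1/(6P^4)$. Summing over the two directions and at most $n^3$ triples proves the lemma. ∎

**Proof of Theorem 3.** Let $L$ cover the first $2K$ sites, $J$ the next $4K^2$, and $R$ the last $2K$. Run Algorithm 1 on $\hat S$ with two changes. In step 2, use the span of the $K$ least right singular vectors of the linear system. In step 4, treat $|\tau|<1/(4P)$ as zero. The running time is $P^{O(1)}$. Write $\eta=P^{-C}$.

The proof of Lemma 1(a) applies to $L$ and $R$. It gives $\sigma_K(S[L,R])\gtrsim1$ with probability at least $1-1/(3P)$. Use the matrices $Q_1,Q_2$ computed from $\hat S$ to define the exact quantities $H,A,\mathbf x_j,\mathbf y_j$ as well. Then $\sigma_K(H)\gtrsim1$, so $\|A\|,\|A^{-1}\|\lesssim1$, and Eqs. **5** and **6** hold. The computed vectors are within $\lesssim\eta$ of $\mathbf x_j$ and $\mathbf y_j$.

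For a matrix $c$ with zero diagonal and unit Frobenius norm, let $h_c(j)=\sum_{a,b}c_{ab}S_b(u,j)/S_a(u,j)$. Apply Lemma 4 at the $4K^2$ sites of $J$ in turn, and take a union over a $\zeta$-net of such matrices. The probability that some $h_c$ has all its increments on $J$ at most $\zeta$ in modulus is at most

$$(3/\zeta)^{K^2}\big(P^{O(1)}\zeta^{1/3}\big)^{4K^2}.$$

This is at most $1/(3P)$ for a suitable $\zeta\gtrsim1$. Outside this event, Eq. **6** shows that the exact linear system has a kernel $\mathcal A$ of dimension $K$ and that all its other singular values are $\gtrsim1$.

A unit vector in the computed subspace has residual $\lesssim\eta$ in the computed system, and hence in the exact one. It is therefore within $\lesssim\eta$ of $\mathcal A$.

Let $\hat F$ be the Gaussian element, and let $F$ be its orthogonal projection onto $\mathcal A$. Then $F$ is Gaussian with covariance at least half the identity on $\mathcal A$. The difference of its $a$th and $b$th eigenvalues is a linear functional of norm $\gtrsim1$, since it equals 1 at $\Pi_a$. With probability at least $1-1/(3P)$, all eigenvalue gaps are thus $\gtrsim1$ and $\|\hat F-F\|\lesssim\eta$.

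The resolvent of $F$ has norm $\lesssim1$ on circles about its eigenvalues whose radius is one third of the least gap. Integrating over these circles shows that the computed projectors are within $\lesssim\eta$ of the $\Pi_a$. By Eq. **5**, the norms in step 4 are $\gtrsim1$, so abundances and profiles have errors $\lesssim\eta$. Every nonzero $|\tau|$ is at least $1/(2P)$, so for large $C$ the bracket strings are exact. ∎

**Proof of Theorem 4.** We use moment matching, a standard source of lower bounds for mixtures (21). A volume-preserving flow makes it apply to the random ensemble.

Let $w_a=\sum_{l\le k}\theta_{a,l}\in[k/n,2k/n]$. We vary $w$ while holding all other partial sums fixed. This changes only $\theta_{a,k}$ and $\theta_{a,k+1}$. The only observable that changes is $S(0,k)=K^{-1}\sum_ae^{-cw_a}$.

The Taylor polynomial of $e^{-cw}$ of degree $K-1$ about $3k/(2n)$ has error at most

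$$e^{-ck/n}\,\frac{(ck/2n)^K}{K!}\le2^{-K}$$

on this range, for every $c\ge0$. Suppose $w$ and $w'$ have equal power sums of orders $1,\dots,K-1$. Then the laws of one read are within $2^{1-K}$ in total variation at every dose. By coupling, the laws of $N$ adaptive reads are within $N2^{1-K}$.

Consider the polynomial vector field

$$\nu_a(w)=\frac{\prod_{b<b'}(w_b-w_{b'})}{\prod_{b\ne a}(w_a-w_b)}.$$

Its flow preserves volume, because $\nu_a$ does not depend on $w_a$. It also preserves those power sums, because Lagrange interpolation gives $\sum_aw_a^p\nu_a=0$ for $0\le p\le K-2$.

For a small absolute constant $c_1$, put $\gamma=c_1/(nK^2)$, $\ell=\gamma/(10K^2)$ and $\varepsilon_0=c_1\ell/K$. Thus $\varepsilon_0=c_0/(nK^5)$ with $c_0=c_1^2/10$. Tile $\mathbb R^K$ by cubes of side $\ell$. Call an ensemble *typical* if:

- the $w_a$ are at least $\gamma$ apart, and so are the $\theta_{a,k}$;
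- all $\theta_{a,k}$ and $\theta_{a,k+1}$ are at least $\gamma$ from the ends of their range;
- $w$ is more than $12\varepsilon_0$ from the boundary of its cube.

A union bound shows that an ensemble is atypical with probability $O(c_1)$, which we make at most $1/10$.

In a cube containing a typical point, each $\nu_a$ keeps its sign and stays within a factor 2 of its value at the center. Flow for time $6\varepsilon_0/\|\nu(\text{center})\|_\infty$. Every coordinate moves by at most $12\varepsilon_0$, and one moves by at least $3\varepsilon_0$. A typical point therefore stays in its cube and in the support of the prior. This defines an injective, measure-preserving map $\Phi$ on the typical set.

Because the $\theta_{a,k}$ are $\gamma$ apart, no estimate is within $\varepsilon_0$ of both a typical $E$ and $\Phi(E)$, even after relabeling. The success probabilities at $E$ and $\Phi(E)$ thus sum to at most $1+N2^{1-K}$. Averaging over the prior, the overall success probability is at most $0.55+N2^{-K}$. It reaches $3/4$ only if $N\ge2^K/5$. ∎

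## References

1. Aviran S, et al. (2011) Modeling and automation of sequencing-based characterization of RNA structure. *Proc Natl Acad Sci USA* 108:11069–11074.
2. Aviran S, Lucks JB, Pachter L (2011) RNA structure characterization from chemical mapping experiments. arXiv:1106.5061.
3. Li B, Tambe A, Aviran S, Pachter L (2017) PROBer provides a general toolkit for analyzing sequencing-based toeprinting assays. *Cell Syst* 4:568–574.
4. Li H, Aviran S (2018) Statistical modeling of RNA structure profiling experiments enables parsimonious reconstruction of structure landscapes. *Nat Commun* 9:606.
5. Cordero P, Das R (2015) Rich RNA structure landscapes revealed by mutate-and-map analysis. *PLoS Comput Biol* 11:e1004473.
6. Homan PJ, et al. (2014) Single-molecule correlated chemical probing of RNA. *Proc Natl Acad Sci USA* 111:13858–13863.
7. Tomezsko PJ, et al. (2020) Determination of RNA structural diversity and its role in HIV-1 RNA splicing. *Nature* 582:438–442.
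8. Morandi E, et al. (2021) Genome-scale deconvolution of RNA structure ensembles. *Nat Methods* 18:249–252.
9. Krokhotin A, Mustoe AM, Weeks KM, Dokholyan NV (2017) Direct identification of base-paired RNA nucleotides by correlated chemical probing. *RNA* 23:6–13.
10. Mustoe AM, Lama NN, Irving PS, Olson SW, Weeks KM (2019) RNA base-pairing complexity in living cells visualized by correlated chemical probing. *Proc Natl Acad Sci USA* 116:24574–24582.
11. Olson SW, et al. (2022) Discovery of a large-scale, cell-state-responsive allosteric switch in the 7SK RNA using DANCE-MaP. *Mol Cell* 82:1708–1723.
12. Cheng CY, et al. (2015) Consistent global structures of complex RNA states through multidimensional chemical mapping. *eLife* 4:e07600.
13. Allman ES, Matias C, Rhodes JA (2009) Identifiability of parameters in latent structure models with many observed variables. *Ann Stat* 37:3099–3132.
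14. Gordon SL, Jahn E, Mazaheri B, Rabani Y, Schulman LJ (2023) Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
15. Anandkumar A, Hsu D, Huang F, Kakade SM (2012) Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.
16. Leurgans SE, Ross RT, Abel RB (1993) A decomposition for three-way arrays. *SIAM J Matrix Anal Appl* 14:1064–1083.
17. Spielman DA, Teng S-H (2004) Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J ACM* 51:385–463.
18. Bhaskara A, Charikar M, Moitra A, Vijayaraghavan A (2013) Smoothed analysis of tensor decompositions. arXiv:1311.3651.
19. Hogeweg P, Hesper B (1984) Energy directed folding of RNA sequences. *Nucleic Acids Res* 12:67–74.
20. Rudelson M, Vershynin R (2009) Smallest singular value of a random rectangular matrix. *Commun Pure Appl Math* 62:1707–1739.
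21. Rabani Y, Schulman LJ, Swamy C (2012) Learning mixtures of arbitrary distributions over large discrete domains. arXiv:1212.1527.
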